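# Near-Optimal Memoryless Coordination over Bounded-Degree Networks: Logarithmic Convergence and the Worst-Case Price of Reversibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighboring agents in a network often gain from being active together and pay for being active at all. Jang, Shin and Yi maximize the resulting long-run gain by tuning a Glauber dynamics, and observe that convergence slows sharply as the gain approaches its optimum. We ask whether this trade-off is forced on every *memoryless* mechanism, in which a node stores only its activity bit and, when its Poisson clock ticks, sees only the bits of its neighbors. We assume Lipschitz costs and nondecreasing Lipschitz utilities, and allow the flip rates to be designed offline.

With the maximum degree $\Delta$ and the loss $\varepsilon$ per node fixed, we show that every $n$-node instance has a memoryless mechanism that converges in time $O(\log n)$. For a suitable $\Delta$ and small $\varepsilon$, there are instances on which this order is optimal and every *reversible* mechanism needs time at least $e^{n/4}$. This includes Glauber dynamics with arbitrary parameters. The upper bound extends to every feasible rate vector that excludes one joint state on each edge. It therefore covers, up to average error $\varepsilon$, the capacity region of every bounded-degree wireless conflict graph. We also show that a simple imitation rule, suitably tuned, converges in time $1+\Delta n/(4\varepsilon)$ on every graph.

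## 1 Introduction

In many networks an action is worth more when a neighbor takes it at the same time. Two duty-cycled sensors can exchange data only while both are awake, and each pays in energy for staying awake. Two acquaintances benefit from a technology while both use it, and each bears its cost. Jang, Shin and Yi [1] model such systems by the *coordination gain maximization* problem

$$
\max_{\lambda}\; F(\lambda):=\sum_{(i,j)\in E}U_{ij}(\lambda_{ij})-\sum_{i\in V}C_i(\lambda_i). \tag{1}
$$

Here $\lambda_i$ is the long-run fraction of time in which node $i$ is active, and $\lambda_{ij}$ is the fraction in which $i$ and $j$ are both active.

Their schedules are produced by Glauber dynamics for an Ising model. Once its parameters are set, this mechanism needs no common clock, no shared randomness, and no state besides the activity bits. They prove that suitable parameters bring the gain arbitrarily close to the optimum. Their simulations show a steep trade-off between efficiency and speed, and they leave the analysis of convergence rates open.

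Slow convergence could have several causes. The parameters might be poorly chosen, or one-hop observation and one bit of state might be too little to coordinate a large network. We show that the worst-case obstacle is detailed balance. Our contributions are as follows, for Lipschitz costs and nondecreasing Lipschitz utilities.

***C1.*** We construct a non-reversible mechanism, ***Relay***, that uses the same information at run time as Glauber dynamics. On every graph of maximum degree $\Delta$, it loses at most $\varepsilon n$ in gain and converges in time $C(\Delta,\varepsilon)\log n$. More generally, it approximates any feasible rate vector under which each edge avoids one of its four joint states.

***C2.*** We analyze a much simpler mechanism, ***Imitate***. With suitable parameters it attains any node rates in $(0,1)$ exactly. It loses at most $\varepsilon n$ in gain with convergence time at most $1+\Delta n/(4\varepsilon)$.

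***C3.*** We exhibit bounded-degree instances on which a small constant loss per node requires time $\Omega(\log n)$ for every memoryless mechanism, and time $e^{n/4}$ for every reversible one. The reversible mechanism may have parameters of any sign and size, chosen with full knowledge of the instance.

These results concern what mechanisms with fixed rates can achieve. The rates are designed offline, and we do not give a distributed rule for learning them.

***Organization.*** Section 2 reviews related work, and Section 3 defines the model. Section 4 presents the mechanisms and the theorems. Section 5 interprets the results for wireless scheduling, and Section 6 concludes. The proofs are in the Appendix.

## 2 Related Work

Glauber dynamics underlies throughput-optimal carrier-sense multiple access (CSMA) [2]. Fast mixing is known for a fraction of the capacity region [3], and low delay has been obtained on geometric graphs by periodically resetting the dynamics [4]. Lower bounds on the delay and mixing time of CSMA appear in [5], and computational obstacles to low delay in [6]. Local dynamics for the hard-core model with a large uniform fugacity is exponentially slow on random bipartite graphs [7, 8]. Our lower bound uses the same bottleneck. The new difficulty is that the model is not given: we know only that most of its marginals are nearly optimal.

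In social networks, Montanari and Saberi [9] relate the speed of logit dynamics to the structure of the graph. Hutchcroft, Rospuskova and Tamuz [10] show that efficient coordination with a bounded communication radius is possible on amenable graphs and only on them; see also [11]. Our logarithmic lower bound is of this kind. Our upper bounds need no amenability.

Breaking reversibility is a known way to accelerate sampling [12, 13]. When the stationary law is fixed, however, it cannot remove a bottleneck of exponentially small probability. Problem (1) involves only node and edge marginals, and we use the resulting freedom to change the stationary law. ***Imitate*** is a nonlinear variant of the noisy voter model [14, 15].

We borrow several standard tools: ball-growing decompositions [16], averaging over separated time scales [17], the Muller C-element [18], the encoding of numbers by pulse densities [19], bounds on maximum-entropy parameters at interior points [20], and the finite speed of information in spin systems [21]. To our knowledge, the two upper bounds and their separation from all reversible mechanisms are new.

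## 3 Model and Objective

### 3.1 System Model

***Network and coordination region.*** Let $G=(V,E)$ have $n\ge2$ nodes and degrees at most $\Delta$, and let $\mathcal N(i)$ be the set of neighbors of $i$. For a configuration $\sigma\in\{0,1\}^V$, put

$$\phi(\sigma)=\big([\sigma_i]_{i\in V},[\sigma_i\sigma_j]_{(i,j)\in E}\big).$$

The coordination region $\Lambda$ is the convex hull of these vectors. A vector $\lambda\in\Lambda$ determines the probabilities of the four joint states of each edge. We call $\lambda$ **tight** if on every edge at least one of the four is zero.

***Mechanisms.*** A (memoryless) **mechanism** gives each node $i$ a flip probability $c_i(\sigma)\in(0,1]$ that depends only on $\sigma_i$ and $[\sigma_j]_{j\in\mathcal N(i)}$. Nodes have independent unit-rate Poisson clocks, and at each tick of its clock node $i$ flips with probability $c_i(\sigma)$.

The resulting chain has a unique stationary law $\pi$, with rates $s=\mathbb E_\pi[\phi(\sigma)]$. It is **reversible** if $\pi(\sigma)c_i(\sigma)=\pi(\sigma^i)c_i(\sigma^i)$ for all $\sigma$ and $i$, where $\sigma^i$ is $\sigma$ with bit $i$ flipped. The mechanism $\mathbf{CDM}(\theta)$ of [1] is the Glauber dynamics of the Ising law $\pi(\sigma)\propto\exp\langle\theta,\phi(\sigma)\rangle$, and is reversible.

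***Convergence time.*** The **convergence time** $\tau$ is the least number with the following property. For every $t\ge0$, copies of the chain from any two initial configurations can be coupled so that

$$
\mathbb E\,\big|\{i:\sigma_i(t)\ne\sigma_i'(t)\}\big|\le 3n\,e^{-t/\tau}. \tag{2}
$$

The total-variation mixing time is then at most $\tau\log(12n)$.

The same quantity controls the empirical rates $\bar s(T)=\frac1T\int_0^T\phi(\sigma(t))\,dt$. One flip changes at most $1+\Delta$ coordinates of $\phi$, so for $u\le t$,

$$\mathbb E\langle\phi(\sigma(u))-s,\phi(\sigma(t))-s\rangle\le3(1+\Delta)n\,e^{-(t-u)/\tau}.$$

Integration and the Cauchy–Schwarz inequality give $\mathbb E\|\bar s(T)-s\|_1\le(1+\Delta)n\sqrt{6\tau/T}$ from every initial configuration.

### 3.2 Problem Description

***Objective.*** We make the following assumption, in which the Lipschitz constant is only a normalization.

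**(A1)** Each $U_{ij}$ is concave and nondecreasing, each $C_i$ is convex, and all are 1-Lipschitz on $[0,1]$.

A mechanism is **$\varepsilon$-optimal** if $F(s)\ge\max_\Lambda F-\varepsilon n$. We seek $\varepsilon$-optimal mechanisms with small $\tau$.

Every $\lambda\in\Lambda$ satisfies $\lambda_{ij}\le\min(\lambda_i,\lambda_j)$. The *threshold schedule* $\sigma_i=\mathbf 1\{u\le\lambda_i\}$, with one uniform $u\in[0,1]$ for all nodes, attains equality on every edge. Under (A1), problem (1) therefore has a tight optimal solution $\lambda^\star$ with

$$\lambda^\star_{ij}=\min(\lambda_i^\star,\lambda_j^\star).$$

Its node rates solve a concave program in $n$ variables. With shared randomness or synchronized clocks the problem is thus easy. A mechanism has neither, and has no memory in which to keep $u$.

***Example.*** On the line $1-2-3$ with node rates $(0.3,0.7,0.5)$, the threshold schedule uses the configurations $111,011,010,000$ for time fractions $0.3,0.2,0.2,0.3$. The first edge never shows $10$, and the second never shows $01$.

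## 4 Distributed Coordination: Mechanisms and Analysis

### 4.1 Two Non-reversible Mechanisms

***Relay*** divides the graph into pieces of radius $O(\log n)$. Pieces of bounded size run Glauber dynamics. In a large piece, nodes take the following roles, which Appendix A assigns.

---

***Relay***

- **Source nodes.** A bounded number of nodes jointly generate a random binary signal.
- **Wire nodes.** A small fraction of the nodes spread this signal. Each copies one designated neighbor, with a tiny error probability.
- **Relay nodes.** Almost all other nodes lie in shallow trees attached to the wires. Such a node $v$ has a parent $p$, bits $a_v,b_v$, and small numbers $\gamma_v,\xi_v>0$. It

$$
\text{leaves state }b_v\text{ at rate }\gamma_v\xi_v^2,\qquad\text{enters state }b_v\text{ at rate }\gamma_v\big(\xi_v^3+\mathbf 1\{\sigma_p=a_v\}\big). \tag{3}
$$

---

***Imitate*** has target rates $\lambda_i\in(0,1)$, a parameter $\eta\in(0,1)$, and two numbers $r_{ij},r_{ji}\in[0,1]$ on each edge.

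---

***Imitate.*** When its clock ticks, node $i$ does the following.

- **S1.** With probability $\eta$, it redraws $\sigma_i$ from Bernoulli$(\lambda_i)$.
- **S2.** Otherwise it consults at most one neighbor, choosing each with probability $1/\Delta$. If that neighbor $j$ disagrees with it, it copies $j$ with probability $r_{ij}$ when $\sigma_i=1$, and with probability $r_{ji}$ when $\sigma_i=0$.

---

### 4.2 Rationale behind the Mechanisms

**(a) *Relay*.** Suppose that the parent in (3) is much faster than $v$ and spends a fraction $q$ of the time in state $a_v$. The odds that $v$ is in state $b_v$ are then about $(\xi_v^3+q)/\xi_v^2$. The values $q=\xi_v^3$ and $q=\xi_v$ are both negligible for the objective, but they drive $v$ to opposite states. A node can thus send a command by flickering while it displays its scheduled bit almost all the time.

The only joint state that cannot be held in this way is $(\sigma_p,\sigma_v)=(a_v,1-b_v)$. Tightness lets us choose this to be a state that the schedule never uses. With a separate time scale for each node of a tree, one signal steers the whole tree.

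**(b) *Imitate*.** The two ends of a disagreeing edge copy each other at the same rate. Imitation therefore causes no drift in the number of active nodes, and step S1 erases the initial condition at rate $\eta$, however strong imitation is. Since that number stays in $[0,n]$, the total rate of imitation must be small. Any disagreement that is always repaired when noticed is therefore rare. Unequal values of $r_{ij}$ and $r_{ji}$ let neighbors keep different rates.

### 4.3 Convergence and Optimality Analysis

**Theorem 1 (Logarithmic convergence).** *For every $\Delta$ and $\varepsilon>0$ there is a constant $C(\Delta,\varepsilon)$ with the following property. For every graph with degrees at most $\Delta$ and every tight $\lambda\in\Lambda$, some mechanism satisfies:*

*(i) Accuracy. $\|s-\lambda\|_1\le\varepsilon n$.*

*(ii) Convergence. $\tau\le C(\Delta,\varepsilon)\log n$.*

*In particular, under (A1) the choice $\lambda=\lambda^\star$ gives an $\varepsilon$-optimal mechanism.*

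The constant in Theorem 1 is very large. The next result gives up the logarithmic dependence on $n$ in exchange for linear dependence on $1/\varepsilon$ and $\Delta$.

**Theorem 2 (Balanced imitation).** *For every graph, all targets $\lambda_i\in(0,1)$, and every $\eta\in(0,1)$, there are numbers $r_{ij}$ for which **Imitate** satisfies:*

*(i) Accuracy. $s_i=\lambda_i$ for all $i$, and*

$$\sum_{(i,j)\in E}\big(\min(\lambda_i,\lambda_j)-s_{ij}\big)\le\frac{\eta\,\Delta n^2}{8(1-\eta)}.$$

*(ii) Convergence. $\tau\le1/\eta$.*

*In particular, under (A1) there is an $\varepsilon$-optimal mechanism with $\tau\le1+\Delta n/(4\varepsilon)$.*

The last theorem shows that the order in Theorem 1 is optimal, and that reversible mechanisms can match neither upper bound.

**Theorem 3 (Price of reversibility).** *There are constants $\Delta$ and $\varepsilon_0,c>0$ such that, for every large $n$ divisible by 3, some $n$-node instance with degrees at most $\Delta$ satisfies (A1) and the following.*

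*(i) All mechanisms. Every $\varepsilon_0$-optimal mechanism has $\tau\ge c\log n$.*

*(ii) Reversible mechanisms. Every $\varepsilon_0$-optimal mechanism that is reversible, or merely has an Ising stationary law, has $\tau\ge e^{n/4}$.*

*The utilities are strictly concave increasing quadratics, and the costs are strictly convex increasing quadratics.*

With efficiency parameter $\beta$, the algorithms of [1] aim at a $\theta^\circ$ for which $\mathbf{CDM}(\theta^\circ)$ is $(\log2)/\beta$-optimal. By (ii), this limiting mechanism is exponentially slow on our instances once $\beta$ exceeds a constant. No other $\varepsilon_0$-optimal choice of $\theta$ avoids the slowdown.

The main difficulty in (ii) is that a mechanism may sacrifice a small fraction of the nodes and give them enormous parameters in order to steer the others. ***Relay*** itself sacrifices nodes for steering. To exclude this for Ising laws, we construct a second distribution with exactly the same node and edge marginals, in which the effect of the sacrificed nodes dies out within a bounded distance. An entropy comparison then bounds the remaining parameters and exposes a bottleneck.

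## 5 Interpretation for Wireless Scheduling

Let $G$ be a conflict graph, so that an active link succeeds when none of its neighbors is active. The capacity region is the convex hull of the indicator vectors of independent sets.

**Corollary 4.** *Let $G$ have degrees at most $\Delta$, let $\rho$ lie in its capacity region, and let $\varepsilon>0$. There is a mechanism with $\tau\le C(\Delta,\varepsilon)\log n$ whose stationary throughputs $\hat\rho_i$ satisfy $\sum_i|\hat\rho_i-\rho_i|\le2\varepsilon n$.*

Indeed, the vector with node rates $\rho$ and zero edge rates is tight, and $s_i-\sum_{j\in\mathcal N(i)}s_{ij}\le\hat\rho_i\le s_i$. The claim follows from Theorem 1.

Slow mixing near capacity is thus not forced by memorylessness or locality. The mechanism allows rare collisions, and a link must be able to tell which neighbors are active. Its design starts from a schedule that realizes $\rho$, which may be hard to find, so the corollary is consistent with [6].

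## 6 Conclusion and Discussion

### 6.1 Summary

Under (A1), for a sufficiently large fixed degree bound and a sufficiently small fixed loss per node, the worst-case convergence time of the best memoryless mechanism is $\Theta(\log n)$. Requiring reversibility raises it to $e^{\Omega(n)}$.

### 6.2 Limitation and Future Work

Theorem 1 bounds the average error, and a small fraction of the nodes may miss their targets entirely. We have not estimated its constant. The parameters in Theorem 2 come from a fixed-point theorem, and we do not know whether they can be computed or learned in polynomial time. Assumption (A1) excludes the logarithmic utility unless it is smoothed near zero. It remains open whether time $\mathrm{poly}(1/\varepsilon)\log n$ is possible, and whether Theorem 1 holds on all of $\Lambda$.

## Appendix A. Proof of Theorem 1

### A.1 Preliminary

In this subsection rates may exceed 1; they are rescaled later. All chains used here consist of finitely many bits with positive flip rates, so they are irreducible. We begin with a standard averaging fact.

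**Lemma A.1.** *Let $(Y,Z)$ be a finite chain in which $Y$ jumps at rates $q(y,y'\mid z)$ and $Z$ jumps at rates $\gamma g(z,z'\mid y)$. Suppose that $q(\cdot,\cdot\mid z)$ is irreducible with stationary law $\nu_z$ for each $z$. Suppose also that the averaged rates $\sum_y\nu_z(y)g(z,z'\mid y)$ are irreducible with stationary law $\bar\pi$. Then the stationary law of $(Y,Z)$ tends to $\bar\pi(z)\nu_z(y)$ as $\gamma\to0$, or equivalently as $Y$ is sped up.*

*Proof.* Write the generator as $\mathcal Q+\gamma\mathcal G$. A limit point $\pi$ of the stationary laws satisfies $\pi\mathcal Q=0$, so $\pi(y,z)=m(z)\nu_z(y)$ for some law $m$. If $f$ depends only on $z$, then $\mathcal Qf=0$. Hence $\mathcal Gf$ has mean zero under each stationary law, and so under $\pi$. This gives $m=\bar\pi$. ∎

A **source** is a finite rooted tree with at most two children per vertex. Each vertex holds a bit, whose positive flip rate depends only on that bit and the bits of its children. The **output** is the bit at the root. A **receiver** is a finite set of bits whose positive flip rates depend on those bits and on one input bit. A source *drives* a receiver when its output is used as the input.

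**Lemma A.2 (Switching).** *Let $\mathcal S_0,\mathcal S_1$ be sources, $\mathcal R$ a receiver, $p\in(0,1)$ and $\xi>0$. There is a source $\mathcal S$ that contains $\mathcal S_0$, $\mathcal S_1$ and a leaf $c$ with stationary law Bernoulli$(p)$, and has the following property for $k=0,1$. When $\mathcal S$ drives $\mathcal R$, the stationary law of (state of $\mathcal S_k$, input, state of $\mathcal R$) given $c=k$ is within total variation $\xi$ of its stationary law when $\mathcal S_k$ drives $\mathcal R$.*

*Proof.* Let $w_0,w_1$ be the two outputs. First suppose that $\mathcal R$ could read $w_c$ directly. By Lemma A.1, the error is below $\xi/2$ if $c$ is slow enough. Fix such rates for $c$.

We now imitate $w_c$ with three new vertices. The root $y$ has children $y_0,y_1$. The child of $y_0$ is $w_0$, and the children of $y_1$ are $w_1$ and $c$. For a small $\omega>0$, the rules are as follows.

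- At a constant rate, $y_0$ is redrawn to equal $w_0$ with probability $1-\omega$.
- At a constant rate, $y_1$ is redrawn. It is a fair bit if $c=0$, and equals $w_1$ with probability $1-\omega^2$ if $c=1$.
- The root $y$ flips at a rate proportional to $\omega^3+\mathbf 1\{y_0=y_1\ne y\}$.

Speed up $y_0,y_1$ and apply Lemma A.1. If $c=0$, the averaged rates of $y$ toward and away from $w_0$ are proportional to $\omega^3+(1-\omega)/2$ and $\omega^3+\omega/2$. If $c=1$, the corresponding numbers for $w_1$ are at least $\omega(1-\omega^2)$ and at most $\omega^3+\omega^2$.

Next speed up $y$ and apply the lemma again. In the limit, $y=w_c$ with conditional probability $1-O(\omega)$, and the rates of $\mathcal R$ are within $O(\omega)$ of those under direct reading. Stationary laws of irreducible chains are continuous in the rates. It therefore suffices to take $\omega$ small, then $y$ fast, and then $y_0,y_1$ faster still. ∎

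A **constraint tree** is a finite rooted tree in which each non-root vertex $v$ has bits $a_v,b_v$. A configuration $x$ is **legal** if $x_v=b_v$ whenever the parent of $v$ has value $a_v$.

Every vertex takes each value in some legal configuration. This follows by induction on depth: give the parent the value $1-a_v$, give $v$ either value, and give every proper descendant $u$ of $v$ the value $b_u$.

**Lemma A.3 (Steering).** *For every constraint tree and every $\xi>0$, the non-root vertices can be given rates of the form (3) with the following property. For every legal $x$ there is a source such that, with its output as the root bit, $x$ has stationary probability at least $1-\xi$.*

*Proof.* We use induction on the number of vertices. For the root alone, a single biased bit is a suitable source.

For the inductive step it suffices to achieve error $5\xi$ for each $\xi\le1/4$. Remove a non-root leaf $v$, and apply the hypothesis with error $\xi^3$ to the remaining tree $\mathcal T'$. Give $v$ the rates (3) with $\xi_v=\xi$. Note that $v$ does not influence $\mathcal T'$.

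For a given source, let $q$ be the stationary probability that the parent of $v$ has value $a_v$. By Lemma A.1, as $\gamma_v\to0$ the odds that $v$ has value $b_v$ tend to $(\xi^3+q)/\xi^2$. Let $x$ be legal, with restriction $x'$ to $\mathcal T'$.

*Case $x_v\ne b_v$.* Use the source for $x'$. By legality, the parent does not have value $a_v$ in $x'$. So $q\le\xi^3$, and the limiting odds are at most $2\xi$.

*Case $x_v=b_v$.* Choose a legal configuration $z$ of $\mathcal T'$ in which the parent has value $a_v$. Apply Lemma A.2 with accuracy $\xi^3$, using the source for $z$ with probability $\xi$ and the source for $x'$ otherwise. Then $\mathcal T'$ is in state $x'$ with probability at least $1-2\xi$, and $q\ge\xi/2$. The limiting odds are at least $1/(2\xi)$.

In both cases the limiting probability of not being in state $x$ is at most $4\xi$. There are finitely many $x$, so one small $\gamma_v$ gives error at most $5\xi$ for all of them. ∎

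### A.2 Construction

Assume $\Delta\ge2$ and $\varepsilon<1/2$. We obtain error $O(\Delta\varepsilon n)$, which suffices after rescaling $\varepsilon$. Below, constants depend only on $\Delta$ and $\varepsilon$.

***Step 1. A short schedule.*** Let $K$ be the least power of two with $K\ge(1+\Delta)^2/\varepsilon^2$. Draw $K$ independent configurations from a law with rates $\lambda$. The expected $\ell_1$ error of their mean is at most $(1+\Delta)n/\sqrt K$. Hence there are $x^1,\dots,x^K$ in the support of this law such that

$$\tilde\lambda=\frac1K\sum_k\phi(x^k)\quad\text{satisfies}\quad\|\tilde\lambda-\lambda\|_1\le\varepsilon n.$$

By tightness, each edge has a joint state that all the $x^k$ avoid. Any rooted subtree of $G$ is therefore a constraint tree on which all the $x^k$ are legal.

***Step 2. One source for all shallow trees.*** Fix an integer $h$ with $(1+\varepsilon)^{-h}\le\varepsilon$. A *type* is a constraint tree of depth less than $h$, with at most $\Delta$ children per vertex, together with a list of $K$ legal configurations. There are finitely many types.

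Attach one copy of each type below a new root, and give its top vertex the bits $(a,b)=(1,0)$. Set the new root to $0$ in all $K$ configurations. They remain legal.

Apply Lemma A.3 to this tree, and combine the $K$ sources by $\log_2K$ rounds of Lemma A.2 with $p=1/2$. The switching leaves select a *phase* $\Phi\in\{1,\dots,K\}$. They evolve independently, so $\Phi$ is uniform in stationarity.

With small enough errors in the lemmas, we obtain one source $\mathcal S$ and rates for each type such that

$$
\mathbb P(\text{the type is in its }\Phi\text{-th configuration})\ge1-\varepsilon \tag{4}
$$

in stationarity, when $\mathcal S$ drives that type. We call this system the *ideal chain* of the type. Nothing in this step depends on $G$.

***Step 3. Pieces.*** Choose a node, and let $B_j$ be the ball of radius $j$ around it. Let $D$ be the least integer with $|B_{D+1}|\le(1+\varepsilon)|B_D|$. Remove the piece $P=B_D$, and repeat in the remaining graph. At most $\Delta\varepsilon n$ edges join different pieces. In each piece,

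$$|P|\ge(1+\varepsilon)^D,\qquad |B_{D-h}|\le\varepsilon|P|\quad\text{if }D\ge h.$$

In particular $D=O(\log n)$. Different pieces run independently.

Call a piece *small* if $D<D_0$, for a constant $D_0$ chosen below. The rates of Ising laws fill the interior of the coordination region [22, Theorem 3.3]. On a small piece we may therefore run a Glauber dynamics whose rates are within $\varepsilon$, in $\ell_1$, of the restriction of $\tilde\lambda$. Only finitely many such chains are needed.

***Step 4. Room for the source.*** In a large piece, take a breadth-first tree from the center. Descend from the root, always to a child with the largest subtree, until the current subtree $T_w$ has at most $\varepsilon|P|$ nodes. Then

$$
|T_w|\ge\big(\varepsilon(1+\varepsilon)^D-1\big)/\Delta. \tag{5}
$$

Define the *order* of a rooted tree as the largest height of a complete binary tree that embeds in it, with edges mapped to internally disjoint descending paths. The vertices whose subtrees have maximal order form a path from the root, since two incomparable ones would raise the order.

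Let $f(j)$ be the largest size of a tree with order less than $j$, depth at most $D$, and at most $\Delta$ children per vertex. Then $f(0)=0$ and $f(j)\le(D+1)(1+\Delta f(j-1))$, so

$$f(j)\le\big((\Delta+1)(D+1)\big)^j.$$

Let $g$ be the larger of $h$ and the height of $\mathcal S$. Choose $D_0\ge h$ so that the bound (5) exceeds $f(g)$ for all $D\ge D_0$. Then $\mathcal S$ embeds in $T_w$. Moreover $T_w$ has depth at least $h$, so its root $w$ lies in $B_{D-h}$.

***Step 5. Roles.*** The images of the vertices of $\mathcal S$ are the source nodes. There are two kinds of wires.

- Interior nodes of the embedding paths carry each child's bit up to its parent in $\mathcal S$.
- The nodes of $T_w$ above the source's root, together with $B_{D-h}\setminus T_w$, form a tree that carries the output away from that root.

At each tick, a wire copies its predecessor, except that with a small probability $\iota>0$ it draws a fair bit. Unused nodes of $T_w$ flip at rate $1/2$.

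The nodes outside $B_{D-h}\cup T_w$ are the relay nodes. They make up at least a fraction $1-2\varepsilon$ of the piece. They form subtrees of depth less than $h$, each attached to a wire that carries the output. By Step 1, each such subtree has a type.

Call source and relay nodes *slow*. They use their rates from Step 2, multiplied by $\kappa/D$ for a small constant $\kappa$, and read adjacent wires in place of distant inputs. For small $\kappa$ all rates lie in $(0,1]$, and every node reads only neighbors. This defines a mechanism.

### A.3 Proof of Theorem 1 (i): Accuracy

Fix one tree of relay nodes. Together with the source and the wires on which they depend, it forms a Markov chain. For a constant $C_1$, this chain has at most $C_1$ slow nodes and at most $C_1D$ wires, and all ideal rates are at most $C_1$. Choose a constant $T$ such that, from any state, every ideal chain is within total variation $\varepsilon$ of stationarity at time $T$.

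Run the real chain from any state for time $TD/\kappa$. Generate the updates of the slow nodes by Poisson clocks of rate $C_1\kappa/D$. The expected number of these slow ticks is at most $C_1^2T$.

After time $0$, and after each slow tick, wait until the wires have ticked one after another in order of dependence. In the absence of fair-bit draws and further slow ticks, each wire then holds the bit that it is meant to carry. The wait has mean at most $C_1D$. The next slow tick therefore comes too early with probability at most $C_1^3\kappa$.

Choose $\kappa$ so that $(1+C_1^2T)C_1^3\kappa\le\varepsilon$. Then choose $\iota$ so that $\iota\,C_1D\cdot TD/\kappa\le\varepsilon$. With probability at least $1-2\varepsilon$, every slow update reads the correct inputs. On this event the slow nodes agree with a copy of the ideal chain run for time $T$.

Starting the real chain in stationarity and using (4), we get

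$$\pi(\sigma_i\ne x_i^\Phi)\le4\varepsilon\qquad\text{for every relay node }i.$$

The phase $\Phi$ is common to the piece. It is still uniform, because the switching leaves read no inputs. Hence $|s_i-\tilde\lambda_i|\le4\varepsilon$ for relay nodes, and $|s_{ij}-\tilde\lambda_{ij}|\le8\varepsilon$ for every edge of $G$ between relay nodes of one piece.

Small pieces contribute error at most $\varepsilon n$. The remaining coordinates belong to at most $2\varepsilon n$ nodes and $3\Delta\varepsilon n$ edges. So $\|s-\lambda\|_1=O(\Delta\varepsilon n)$. ∎

### A.4 Proof of Theorem 1 (ii): Convergence

Couple two copies of a large piece as follows. A node whose bit and inputs agree in the two copies flips simultaneously in both. Otherwise its flips in the two copies are independent.

Dependence between distinct nodes is acyclic. Each node $i$ depends, directly or indirectly, on $O(D)$ wires and $O(1)$ slow nodes. List these nodes and $i$ in order of dependence. Once an initial segment of the list agrees in the two copies, it agrees forever. The next node then comes to agree at rate $1$ if it is a wire or unused, and at rate $\Omega(1/D)$ if it is slow.

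From any pair of states, the whole list therefore agrees after expected time at most $C_2\log n$, for a constant $C_2$. The same bound holds for small pieces, since they use finitely many irreducible chains. Markov's inequality and the Markov property give

$$\mathbb P(\sigma_i(t)\ne\sigma_i'(t))\le e^{-\lfloor t/(eC_2\log n)\rfloor}\le3e^{-t/(eC_2\log n)}.$$

Summing over $i$ proves (2). ∎

## Appendix B. Proof of Theorem 2

Put $\kappa=(1-\eta)/\Delta$, $S=\sum_i\sigma_i$ and $m=\sum_i\lambda_i$, and let $\mathcal L$ be the generator. An edge with $(\sigma_i,\sigma_j)=(1,0)$ lowers $S$ at rate $\kappa r_{ij}$ and raises it at the same rate. For every choice of $r$, therefore,

$$
\mathcal LS=\eta(m-S). \tag{6}
$$

***Step 1. Convergence.*** After $i$ consults $j$, its bit is $1$ with probability $0$, $r_{ji}$, $1-r_{ij}$ or $1$, according as $(\sigma_i,\sigma_j)$ was $00$, $01$, $10$ or $11$. This is nondecreasing in both bits. Common clocks and common uniform variables therefore give a coupling that preserves the coordinatewise order.

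Any two copies lie between those started from all zeros and all ones. By (6), the expected Hamming distance between these extreme copies is $ne^{-\eta t}$. So $\tau\le1/\eta$.

***Step 2. Node rates.*** Write $p_{ij}=\pi(\sigma_i=1,\sigma_j=0)$. These numbers are positive and continuous in $r$. Orient each edge as $(i,j)$ with $\lambda_i\le\lambda_j$, and set $r_{ij}=1$. By Brouwer's theorem on $[0,1]^E$, the reverse parameters can be chosen so that

$$r_{ji}=\min(1,\,p_{ij}/p_{ji})\quad\text{on every oriented edge }(i,j).$$

Define $J_{ij}=-J_{ji}=r_{ij}p_{ij}-r_{ji}p_{ji}$. On an oriented edge, $J_{ij}=(p_{ij}-p_{ji})^+=(s_i-s_j)^+$.

Let $z_i=s_i-\lambda_i$. Stationarity of $\sigma_i$ gives $\eta z_i=-\kappa\sum_{j\in\mathcal N(i)}J_{ij}$. Multiplying by $z_i$ and summing, we obtain

$$\eta\sum_iz_i^2=-\kappa\sum_{(i,j)\text{ oriented}}J_{ij}(z_i-z_j).$$

If $J_{ij}>0$ on an oriented edge, then $s_i>s_j$ and $\lambda_i\le\lambda_j$, so $z_i>z_j$. The right side is thus nonpositive, and $z=0$. It follows that $J=0$.

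***Step 3. Edge rates.*** On an oriented edge we now have

$$r_{ji}p_{ji}=p_{ij}=\min(\lambda_i,\lambda_j)-s_{ij}.$$

This edge causes flips at stationary rate $2\kappa(r_{ij}p_{ij}+r_{ji}p_{ji})=4\kappa p_{ij}$.

By (6), $\mathcal L(S-m)^2$ equals $-2\eta(S-m)^2$ plus the total flip rate. Its stationary mean is zero, so

$$4\kappa\sum_{(i,j)\text{ oriented}}p_{ij}\le2\eta\operatorname{Var}_\pi S\le\eta n^2/2.$$

This proves (i).

For the last assertion, take $1/\eta=1+\Delta n/(4\varepsilon)$, so that the bound in (i) equals $\varepsilon n/2$. Choose targets in $(0,1)$ so close to the $\lambda_i^\star$ that their threshold schedule loses at most $\varepsilon n/2$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Preliminary

**Lemma C.1.** *There is an integer $d$ such that for every integer $\ell\ge1$ there is $c_\ell>0$ with the following property. For all large $N$, some bipartite graph $H$ with sides $L,R$ of size $N$ and degrees between $1$ and $d$ satisfies:*

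- *(E1) Every set $S$ in one side with $|S|\le N/100$ has at least $21|S|$ neighbors.*
- *(E2) Any two sets of size at least $N/100$ in opposite sides are joined by an edge.*
- *(E3) Every set $S$ with $|S|\le c_\ell N$ spans at most $(1+1/\ell)|S|$ edges.*

*Proof.* Take the union of $d$ independent uniform perfect matchings, and merge parallel edges. The probabilities that (E1) and (E2) fail are at most

$$2\sum_{1\le k\le N/100}\big[(eN/k)^{22}(21k/N)^d\big]^k\qquad\text{and}\qquad4^N(0.99)^{dN/100}.$$

Both tend to zero for a large fixed $d$.

Any $q\le N/2$ given pairs are all edges with probability at most $(2d/N)^q$. Take $q=\lfloor(1+1/\ell)k\rfloor+1$. For $k\le c_\ell N$ with $c_\ell$ small, the probability that some $k$-set violates (E3) is at most

$$(2eN/k)^k(2edk/N)^q\le\big[4e^2d\,(2edk/N)^{1/\ell}\big]^k.$$

The sum over these $k$ tends to zero if $c_\ell$ is small enough. ∎

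***Constants.*** We fix $d$, then a small $\delta$, and put

$$\alpha=\tfrac12-\delta,\qquad A=\log(1/\delta),\qquad r=\lceil1/\delta\rceil+2,\qquad\ell=4r+2.$$

We then take $\zeta$ small, $\varepsilon_0$ smaller, and $N$ large, in that order. Constants in $O(\cdot)$ may depend on $d$ and $\delta$.

***The instance.*** Attach a pendant node to each node of $R$. This gives a bipartite graph $G$ with $n=3N$ nodes and degrees at most $\Delta=d+1$. Define:

- $U(t)=t-(t-\alpha)^2/4$ on the edges of $H$;
- $U(t)=t-(t-1+\alpha)^2/4$ on the pendant edges;
- $C_u(t)=\deg(u)\,t+(t-\alpha)^2/4$ for $u\in L$;
- $C_v(t)=t/2+(t-1+\alpha)^2/4$ for all other nodes.

After division by $d+1$, these functions satisfy (A1) and have the shapes stated in the theorem. The threshold schedule with rate $\alpha$ on $L$ and $1-\alpha$ elsewhere has gain $0$.

Fix an $\varepsilon_0$-optimal mechanism. Put $x_v=\sigma_v$ on $L$ and $x_v=1-\sigma_v$ on $R$. Call $v$ *occupied* if $x_v=1$, and call an edge with both ends occupied a *collision*. Let $\mu$ be the stationary law of $x$, with $p_v=\mu(x_v=1)$ and $p_{uv}=\mu(x_u=x_v=1)$. Except in C.2, neighbors and distances refer to $H$.

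Before the division by $d+1$, the terms $t$, $\deg(u)t$ and $t/2$ contribute $-p_{uv}$ to the gain for each edge of $H$, and a nonpositive amount for each pendant edge. Therefore

$$\sum_{uv}p_{uv}+\frac14\sum_v(p_v-\alpha)^2\le3(d+1)\varepsilon_0N.$$

Call $v$ *bad* if $|p_v-\alpha|>\zeta$ or if $p_{uv}>\zeta$ for some neighbor $u$. For small $\varepsilon_0$, at most $\zeta N$ nodes are bad.

Let $Z=\sum_{v\in L}x_v-\sum_{v\in R}x_v$, and write $\mathrm{Ent}$ for Shannon entropy.

**Lemma C.2.** *We have $|\mathbb E_\mu Z|\le0.1N$, $\ \mathbb E_\mu|Z|\ge0.9N$, and $\mathrm{Ent}(\mu)\le2.4\,\delta AN$.*

*Proof.* The bound on bad nodes gives $\mathbb EZ=O(\zeta N)$. Let $a\ge b$ be the numbers of occupied nodes on the two sides, and let $y$ be the number of collisions. Then

$$\mathbb E(N-a-b)=2\delta N+O(\zeta N),\qquad\mathbb Ey=O(\zeta N).$$

On the minority side, at least $b-y$ occupied nodes have no occupied neighbor. By (E2) there are fewer than $N/100$ such nodes, so (E1) gives $N-a\ge21(b-y)$. Thus $20b\le(N-a-b)+21y$.

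The Hamming distance from $x$ to the indicator of its majority side is

$$N-|Z|=(N-a-b)+2b\le1.1(N-a-b)+2.1y.$$

Its mean is at most $2.3\,\delta N$, which proves the second claim.

The configuration is determined by its majority side and the positions in which it differs from that indicator. Let $h_2$ be the binary entropy function. By subadditivity and concavity,

$$\mathrm{Ent}(\mu)\le\log2+2N\,h_2(1.15\,\delta)\le2.4\,\delta AN.\qquad∎$$

### C.2 Proof of Theorem 3 (i): All Mechanisms

By Lemma C.2, for every real $z$,

$$\mathbb E_\mu|Z-z|\ge\max(0.9N-|z|,\ |z|-0.1N)\ge0.4N.$$

Start the chain from a fixed configuration and put $t=4\tau$. The function $|Z-z|$ is 1-Lipschitz in Hamming distance, so (2) gives $\mathbb E|Z(t)-z|\ge0.4N-9e^{-4}N\ge0.2N$. Hence $\operatorname{Var}Z(t)\ge0.04N^2$.

Let $k=\lfloor\log n/(4\log\Delta)\rfloor$, and suppose that $t\le k/(2e\Delta)$. The bit $\sigma_v(t)$ is determined by the clocks and coins within distance $k$ of $v$ in $G$, unless some path of $k$ distinct nodes ending at $v$ has ticked in order. The exception has probability at most $(\Delta t)^k/k!\le2^{-k}$.

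Bits at distance more than $2k$ thus have covariance $O(2^{-k})$. Each node has $O(\sqrt n)$ nodes within distance $2k$. So $\operatorname{Var}Z(t)=o(N^2)$, a contradiction. Hence $\tau\ge k/(8e\Delta)$. ∎

### C.3 Proof of Theorem 3 (ii): Reversible Mechanisms

If the mechanism is reversible, then $\pi(\sigma^i)/\pi(\sigma)$ depends only on the bits of $i$ and its neighbors in $G$. Every monomial in the multilinear expansion of $\log\pi$ is therefore supported on a clique. Since $G$ has no triangles, $\pi$ is an Ising law.

From now on we use only that $\pi$ is an Ising law. Summing out the pendant nodes and changing variables gives

$$\mu(x)\propto\exp\Big(\sum_v\theta_vx_v+\sum_{uv}\theta_{uv}x_ux_v\Big)$$

for some real parameters.

***Step 1. Isolating the bad nodes.*** Let $B_0$ consist of the bad nodes and their neighbors, and start with $B=B_0$. As long as some set of $j\le2r$ new nodes adds more than $j$ edges to those spanned by $B$, add that set to $B$.

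If this could be done $2|B_0|+1$ times, then $B$ would span at least $|B|+|B_0|+1$ edges, with $|B|\le(4r+1)(|B_0|+1)$. For small $\zeta$ this contradicts (E3). So the process stops with $|B|=O(\zeta N)$.

Let *layer $k$* be the set of nodes at distance $k$ from $B$. For $1\le k\le r$, a node in layer $k$ has exactly one neighbor in layer $k-1$, its *parent*, and none in layer $k$. Otherwise the extra edge and shortest paths from its ends to $B$ would allow a further addition.

Call a node *deep* if its distance from $B$ exceeds $r$. All but $O(\zeta N)$ nodes are deep.

For $v\notin B$, neither $v$ nor any neighbor of $v$ is bad. Hence

$$e^{\theta_v}=\frac{\mu(x_v=1,\ \mathcal N(v)\text{ empty})}{\mu(x_v=0,\ \mathcal N(v)\text{ empty})}\ge\frac{\alpha-(d+1)\zeta}{2\delta+3\zeta}\ge\frac1{5\delta}.$$

Here the denominator was bounded by $\mu(x_u=x_v=0)$ for one neighbor $u$. In particular,

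$$
\theta_v\ge0.9A\qquad\text{for }v\notin B. \tag{7}
$$

***Step 2. A second law with the same marginals.*** We construct measurable sets $I_v\subset[0,1]$ with $|I_v|=p_v$ for every node and $|I_u\cap I_v|=p_{uv}$ for every edge. Partition $[0,1]$ into an interval $Q$ of length $q=2d^2\zeta$ and intervals $J_L,J_R$ of length $(1-q)/2$. The *home* of a node is the interval of its side.

Color the edges greedily with $2d^2$ colors, so that two edges of one color neither meet nor are joined by an edge. Give each color its own part of $Q$, of length $\zeta$. For each edge $uv$ with both ends at distance at least $2$ from $B$, put a subset of its color's part, of measure $p_{uv}$, into both $I_u$ and $I_v$. Nodes outside $B$ receive nothing else from $Q$. By the choice of coloring, each of these edges has $|I_u\cap I_v\cap Q|=p_{uv}$.

Now complete the sets in order of distance from $B$, so that $|I_v|=p_v$. Below, $u$ is the parent of $v$.

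- On $B$, choose any sets that realize the marginal law of $\mu$ on $B$.
- In layers $1$ and $2$, take measure $p_{uv}$ from $I_u\setminus Q$ and the rest from outside $I_u\cup Q$.
- In layers $3$ to $r$, take the rest from outside $I_u\cup Q$, using the home of $v$ as far as possible.
- For deep $v$, take the rest from its home.

There is enough room, because $p_u,p_v$ are within $\zeta$ of $\frac12-\delta$, while $p_{uv}\le\zeta$ and $q\ll\delta$.

Let $w_v$ be the measure of $I_v$ in the home of the opposite side. In layers $3$ to $r$, the available part of the home of $v$ has measure $(1-q)/2-w_u$. So

$$w_v\le\big(\alpha+\zeta-\tfrac{1-q}2+w_u\big)^+\le(w_u-\delta/2)^+.$$

Since $w\le1/2$ in layer $2$, we have $w=0$ in layer $r$. Adjacent nodes at distance at least $r$ from $B$ therefore do not overlap outside $Q$. Every other edge lies within $B$ or joins a node to its parent. So all overlaps are as required.

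***Step 3. The fields are not too large.*** Let $\nu$ be the law of $[\mathbf 1\{t\in I_v\}]_v$ for uniform $t\in[0,1]$. It has the same node and edge marginals as $\mu$, and $\log\mu$ is affine in the variables $x_v$ and $x_ux_v$. Hence

$$\mathbb E_\nu[-\log\mu(x)]=\mathrm{Ent}(\mu).$$

If $t\in J_L$, every deep node of $L$ has only empty neighbors. Under $\mu$, the bits on $L$ are independent given those on $R$. For the configuration $x$ at such a $t$, this gives

$$-\log\mu(x)\ge\sum_{v\in L\text{ deep},\ t\notin I_v}\log(1+e^{\theta_v}).$$

The same holds with $R$ in place of $L$, and $-\log\mu(x)\ge0$ for $t\in Q$. Each deep node is empty on a part of its home of measure at least $\delta-q/2-\zeta\ge0.96\,\delta$. Integrating over $t$ and using Lemma C.2, we obtain

$$
\sum_{v\text{ deep}}\theta_v\le2.5\,AN. \tag{8}
$$

***Step 4. Most edges repel strongly.*** Put $M=500(d+1)^2A$. Let $\Gamma$ be the set of nodes $v$ such that $v$ and all its neighbors are deep and have fields at most $M$. By (7) and (8), the complement of $\Gamma$ in $H$ has at most $N/(100(d+1))$ nodes.

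Fix $v\in\Gamma$ and a neighbor $u$. Each edge meeting $\mathcal N(v)$ has exactly one occupied end, except with probability at most $2\delta+4\zeta$. If this holds for all such edges and $x_v=0$, then all neighbors of $\mathcal N(v)$ are empty. The latter event therefore has probability at least

$$1-\alpha-\zeta-d^2(2\delta+4\zeta)\ge1/4.$$

Given that event, the nodes of $\mathcal N(v)$ are independent, with odds in $[1,e^M]$. So $u$ is the only occupied one with conditional probability at least $(1+e^M)^{-d}$. Occupying $v$ in such a configuration creates a collision on $uv$ and multiplies the probability by $e^{\theta_v+\theta_{uv}}$. Since $p_{uv}\le\zeta$,

$$e^{\theta_v+\theta_{uv}}\le4(1+e^M)^d\zeta.$$

For small $\zeta$ this yields

$$
\theta_{uv}\le-\theta_v-1000A\qquad\text{for }v\in\Gamma,\ u\in\mathcal N(v). \tag{9}
$$

***Step 5. The bottleneck.*** Condition on arbitrary values of $x$ outside $\Gamma$. The conditional law is proportional to $e^{W(x)}$, where

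$$W(x)=\sum_{v\in\Gamma}\theta_vx_v+\sum_{uv\text{ meeting }\Gamma}\theta_{uv}x_ux_v.$$

Let $\Gamma'$ be the set of nodes of $\Gamma$ with no occupied neighbor outside $\Gamma$, and put $\Theta=\sum_{v\in\Gamma'}\theta_v$. Then $|\Gamma'|\ge1.99N$ and $0\le\Theta\le2.5AN$. Occupying just the heavier side of $\Gamma'$ shows that the normalizing constant is at least $e^{\Theta/2}$.

Let $x$ satisfy $Z=0$, so that both sides have the same number of occupied nodes. There are two cases.

*At most $N/50$ nodes are occupied on each side.* By (9), the field of each occupied node of $\Gamma\setminus\Gamma'$ is canceled by one of its edges leaving $\Gamma$, and all other edge terms are nonpositive. At least $1.95N$ nodes of $\Gamma'$ are empty. By (7),

$$W(x)-\Theta/2\le\Theta/2-0.9A\cdot1.95N\le-AN/2.$$

*More than $N/50$ nodes are occupied on each side.* By (E2), a maximal matching of collisions has at least $N/100$ edges. At least $N/200$ of them meet $\Gamma$. By (8) and (9),

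$$W(x)-\Theta/2\le2.5AN-5AN\le-AN/2.$$

In both cases $x$ has conditional probability at most $e^{-AN/2}$. Since $A\ge5$ for small $\delta$,

$$\mu(Z=0)\le4^Ne^{-AN/2}\le e^{-N}.$$

***Step 6. Slow convergence.*** Run the mechanism in stationarity. The rate of entries into $\{Z=0\}$ equals the rate of exits, which is at most $ne^{-N}$. The chain thus visits this set during $[0,t]$ with probability at most $(1+nt)e^{-N}$. Without such a visit, $Z$ keeps its sign. By Lemma C.2,

$$\mathbb E[\operatorname{sign}(Z(0))\,Z(t)]\ge0.9N-2N(1+nt)e^{-N}.$$

By (2), the same expectation is at most $|\mathbb E_\mu Z|+3ne^{-t/\tau}$. At $t=4\tau$ this is at most $0.3N$. Therefore $1+4n\tau\ge0.3\,e^N$. Since $n=3N$, we conclude that $\tau\ge e^{n/4}$ for large $n$. ∎
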